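# Inverse-Weighted Survival Games Do Not Reduce to Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-weighted survival games train a failure model and a censoring model together, each supplying the weights in the other's Brier score (BS) or Bernoulli log likelihood (BLL). The games were introduced because minimizing the sum of the two losses gives the wrong models. We ask whether a better objective, or a sequence of objectives, could return the same models as the game. Without features, maximum likelihood does. With features, we show that no procedure of fixed size does. We allow any number of stages, auxiliary parameters, and arbitrary losses subject to a mild regularity condition. For softmax regression models with $p$ parameters each and data on $n$ generic feature vectors, such a procedure needs at least $n-8p$ parameters to recover exactly even one coefficient or one predicted probability of the game's solution. The game uses $2p$ parameters for every $n$, and the linear growth in $n$ is tight. The closest published separations between estimating equations and loss minimization disappear when a second stage is allowed. This one survives any number of stages.

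## 1 Introduction

Survival models predict when an event will happen, using data in which some subjects leave before their event is seen. They are often judged by BS or BLL at a set of time horizons. Under censoring, these criteria are estimated by inverse probability of censoring weighting (IPCW), which needs a model of the censoring time. Training that model under the same criteria needs a model of the failure time.

Han et al. (2021) handle this circularity with a game. Each model follows the gradient of its own IPCW loss and treats the other model's weights as constants. They show that the true distributions are a stationary point, and they motivate the game by showing that the sum of the two losses is improper.

That argument excludes one objective. A different loss might have the game's solution as its minimizer, perhaps with the help of extra parameters. Failing that, one could minimize several losses in turn, as two-stage estimators do. Either would make the game an ordinary M-estimation procedure. We therefore ask: *can the models trained by the game be obtained by minimizing losses?*

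We show that, once the models use features, this takes a number of parameters proportional to the size of the data table. Any smaller procedure has an output that is compatible with an open set of solutions of the game. It therefore determines no coefficient and no predicted probability of either model.

The proof uses a property specific to these games. A subject censored in the first time bin is absent from the failure player's loss, yet the failure model sets that subject's weight in the censor player's loss. We combine this with the concavity of a minimized loss and with Ax's theorem on exponentials of power series.

## 2 Notation and background on survival games

**Notation.** The failure time $T$ and the censoring time $C$ take values in $\{1,\dots,K\}$, with $K\ge2$. They are independent given features $X\in\mathbb R^m$. Their conditional CDFs are $F$ and $G$, and $\overline F=1-F$, $\overline G=1-G$. A subject's outcome is $O=(X,U,\Delta)$, where $U=\min(T,C)$ and $\Delta=\mathbb 1[T\le C]$.

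The features take $n$ values $x_1,\dots,x_n$, so the set $\mathcal O$ of outcomes has $(2K-1)n$ elements. Data are a vector $P\in\mathbb R^{\mathcal O}$ of positive weights. Rescaling $P$ changes no minimizer or stationary point, so we do not normalize it. Rational $P$ correspond to finite datasets. For a function $\ell(\cdot\,;o)$ and any $v\in\mathbb R^{\mathcal O}$, we write $\ell(\cdot\,;v)=\sum_o v(o)\,\ell(\cdot\,;o)$.

**Models.** Both players use softmax regression, the last layer of a deep categorical survival model. A parameter $w$ consists of *intercepts* $\alpha_k\in\mathbb R$ and *slopes* $\beta_k\in\mathbb R^m$ for $k<K$. It has dimension $p=(K-1)(m+1)$ and defines
$$
y_k=e^{\alpha_k+\beta_k\cdot x},\qquad y_K=1,\qquad Z=\sum_{k=1}^K y_k,\qquad F_w(t\mid x)=\frac{y_1+\dots+y_t}{Z}.
$$
The state of the game is $\theta=(\theta_T,\theta_C)\in\mathbb R^{2p}$. The failure model is $F=F_{\theta_T}$ and the censoring model is $G=F_{\theta_C}$.

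**Games.** For BS let $\lambda_1(q)=(1-q)^2$ and $\lambda_0(q)=q^2$. For BLL let $\lambda_1(q)=-\log q$ and $\lambda_0(q)=-\log(1-q)$. All results hold for both. The summed game of Han et al. has losses
$$
\begin{aligned}
\ell_F(\theta;x,u,\delta)&=\delta\sum_{u\le t<K}\frac{\lambda_1(F(t\mid x))}{\overline G(u-1\mid x)}+\sum_{1\le t<u}\frac{\lambda_0(F(t\mid x))}{\overline G(t\mid x)},\\
\ell_G(\theta;x,u,\delta)&=(1-\delta)\sum_{u\le t<K}\frac{\lambda_1(G(t\mid x))}{\overline F(u\mid x)}+\sum_{1\le t<u}\frac{\lambda_0(G(t\mid x))}{\overline F(t\mid x)}.
\end{aligned}\tag{1}
$$
The simultaneous gradient is $\xi=(\xi_F,\xi_G)=(\nabla_{\theta_T}\ell_F,\nabla_{\theta_C}\ell_G)$. A stationary point solves $\xi(\theta;P)=0$.

**Assumptions.** We study a smooth branch $\theta(P)$ of stationary points on an open ball $\mathcal U$ of data vectors. Let $M(P)$ be the Jacobian of $\xi(\cdot\,;P)$ at $\theta(P)$, and let $M_{FG}=\partial\xi_F/\partial\theta_C$ be its upper right block. We call the branch a *coupled solution* if, throughout $\mathcal U$, the matrices $M$ and $M_{FG}$ are invertible and $D\theta$ is onto. Differentiating the stationarity equation gives
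$$
D\theta(P)\,v=-M(P)^{-1}\,\xi(\theta(P);v).\tag{2}
$$
Section 4.1 shows that coupled solutions exist around almost every true model.

## 3 Training by successive minimization

**Pipelines.** A *pipeline* has finitely many stages. Stage $i$ has a parameter set $\mathcal H_i\subseteq\mathbb R^{d_i}$ and a real-valued per-subject loss $L_i$, which may depend on all earlier results. A *run* at $P$ is a sequence $\eta=(\eta_1,\dots,\eta_I)$ with
$$
\eta_i\in\operatorname*{arg\,min}_{\eta'\in\mathcal H_i}\;L_i(\eta',\eta_1,\dots,\eta_{i-1};P)\qquad\text{for every }i.
$$
The *size* of the pipeline is $d=\sum_i d_i$. The pipeline *computes* a quantity $\Psi(P)$ if there is a read-out map $h$ such that $h(\eta)=\Psi(P)$ for every run $\eta$ at every $P\in\mathcal U$.

Maximum likelihood and the summed objective are one-stage pipelines, with or without penalties. Fitting a categorical censoring model and then minimizing an IPCW loss is a two-stage pipeline. A fixed number of alternations between the two losses in (1) is also a pipeline. In general the $\eta_i$ need not describe survival models at all.

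**Regularity.** Some restriction is needed, since one real number can encode all of $P$ (Frongillo and Kash, 2021). We call a pipeline *regular* if the minimum at each stage is attained along every partial run and one of the following holds.

- *Smooth case.* The parameter sets are open and the losses are $C^\infty$ in the parameters. Each $P$ has exactly one run, which is a $C^\infty$ function of $P$.
- *Tame case.* The parameter sets and losses are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.

After shrinking $\mathcal U$ and the parameter sets, the smooth case covers local minima of smooth losses with positive definite Hessians. The tame case covers all losses and constraints built from finitely many arithmetic operations, exponentials, logarithms and comparisons. It allows ReLU networks, non-convex losses and non-unique minimizers.

**Marginal games are pipelines.** Without features, the stationarity equations of (1) are the equations $r_t=r_t'=0$ of Appendix A. These are also the equations of the multi-player BS game, whose only solution is the pair of distributions generating $P$ (Han et al., 2021, Proposition 2). Every positive $P$ is generated by exactly one pair, its maximum likelihood estimate. So the marginal game returns the maximum likelihood estimate, and one stage of size $2(K-1)$ computes it. The question is whether anything similar holds for conditional models.

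## 4 Conditional Survival Games Are Not Pipelines

### 4.1 Games have coupled solutions near data distributions

Fix positive probabilities for $x_1,\dots,x_n$. Let $P_{\theta^\star}$ be the distribution of $O$ when the true models have parameter $\theta^\star$.

**Proposition 1.** *Assume that $x_1,\dots,x_n$ affinely span $\mathbb R^m$. For Lebesgue-almost every $\theta^\star$, the game has a coupled solution on a ball around $P_{\theta^\star}$, with $\theta(P_{\theta^\star})=\theta^\star$.*

Appendix A gives the proof. The empirical distribution of a sample from $P_{\theta^\star}$ lies in this ball with probability tending to one. So $\theta(P)$ is the consistent stationary point of the game played on the sample.

### 4.2 Small pipelines determine no part of the solution

The following is our main result.

**Proposition 2.** *Let $K\ge2$ and $m\ge2$. For Lebesgue-almost every $(x_1,\dots,x_n)$, the following holds. Let $\theta(P)$ be any coupled solution on $\mathcal U$, and take any regular pipeline on $\mathcal U$ of size*
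$$
d<n-8p .
$$
*Then there is a single $\eta$ that is a run at every $P$ in a set $\mathcal V\subseteq\mathcal U$ whose image $\theta(\mathcal V)$ is a nonempty open subset of $\mathbb R^{2p}$.*

The proof occupies Appendices B to D. The exceptional set of features does not depend on the pipeline. The number of stages is unrestricted, and $\mathcal U$ may be arbitrarily small. Proposition 2 gives the cost of replacing the game, up to a factor that tends to $2K-1$ as $n$ grows.

**Proposition 3.** *In the setting of Proposition 2, let $\psi$ be any non-constant real-analytic function on $\mathbb R^{2p}$, such as one coefficient or one predicted probability $F_{\theta_T}(t\mid x)$ with $t<K$. The smallest size $d^\star$ of a regular pipeline that computes $\psi(\theta(P))$ satisfies*
$$
n-8p\;\le\;d^\star\;\le\;(2K-1)\,n .
$$
*The lower bound still holds if the pipeline must be correct only on finite datasets, provided its read-out is continuous (smooth case) or definable (tame case).*

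Appendix E gives the proof. For example, with $20$ bins and $9$ continuous features the game has $380$ parameters. On $10{,}000$ generic feature vectors, a pipeline needs at least $8{,}480$. Since $n$ is arbitrary, no regular pipeline of fixed size reproduces the game on all datasets with features in $\mathbb R^m$.

### 4.3 The role of first-bin subjects

Put $R(w;x)=\sum_{t=1}^{K-1}\lambda_1(F_w(t\mid x))$. By (1), each subject with $U=1$ is seen by only one player:
$$
\xi(\theta;x,1,1)=\big(\nabla R(\theta_T;x),\;0\big),\qquad
\xi(\theta;x,1,0)=\Big(0,\;\frac{\nabla R(\theta_C;x)}{\overline F_{\theta_T}(1\mid x)}\Big).\tag{3}
$$

Here is an outline of how the proof uses (3). A stage's minimizer stays optimal along a flat set of data. We follow such flats through the pipeline and consider the first stage whose flats restrict $\theta$.

Reweighting the subjects censored in the first bin moves $\theta$ in at most $p$ directions, because the failure player does not see them. Concavity of the minimized loss then gives data paths that supply the remaining directions. Along these paths, a nonzero combination of the gradients of those subjects stays in one fixed subspace of dimension at most $d$.

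By (3), these gradients contain the slopes of both models inside exponentials. If any slope moves, they span at least $n-8p$ dimensions. So only the intercepts can move, and there are too few intercepts to supply $p$ directions.

### 4.4 What can replace the game

Three standard constructions show which parts of the definition matter. Each works near a given coupled solution, with $P$ normalized.

**Pairs of subjects.** For independent $O$ and $O'$, the loss $\xi(\theta;O)\cdot\xi(\theta;O')$ has expectation $\|\xi(\theta;P)\|^2$. Its local minimizer is $\theta(P)$. So $2p$ parameters suffice if a loss may couple two subjects.

**An adversary.** The maximum over $\mu\in\mathbb R^{2p}$ of $\mathbb E[2\mu\cdot\xi(\theta;O)-\|\mu\|^2]$ is again $\|\xi(\theta;P)\|^2$. So a zero-sum game with $4p$ parameters suffices.

**Approximation.** One squared-loss stage with $2p+4p^2$ parameters returns the means of $\xi$ and its Jacobian at the current iterate, and hence one Newton step. Accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ such stages. The obstruction concerns exact solution, as it does for solving polynomials by radicals.

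## 5 Related Work

**Training with estimated weights.** Steingrimsson and Morrison (2020) estimate censoring once and then minimize a weighted loss. Westling et al. (2024) and Alberge et al. (2025) alternate between failure and censoring fits. Munch and Gerds (2024) avoid the alternation with a single loss on the observed data, which defines a different estimator. Han et al. (2021) present their coupled procedure as an alternative to two-stage estimation. Proposition 2 shows that, for softmax regression, it lies outside the whole class of regular staged procedures of bounded size.

**Differentiable games.** A game is a potential game when its simultaneous gradient is the gradient of one function, which can be tested by the symmetry of its Jacobian (Letcher et al., 2019). Failing this test does not exclude another objective with the same solutions, so the test cannot answer our question. The function $\|\xi\|^2$ in Section 4.4 is twice the Hamiltonian of that work. Losses on several observations are studied by Casalaina-Martin et al. (2017).

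**Elicitation complexity.** The smallest size of a one-stage pipeline is a form of elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). The classical lower bounds use convexity of level sets (Osband, 1985). That property alone cannot give more than $2p$ here, since the level sets of $\theta(P)$ are already flats of codimension $2p$.

The closest results separate estimating equations from a single loss. Fissler and Hoga (2024) give pairs of risk measures that solve two estimating equations but are not jointly elicitable. Jia (2026) shows that central moments solve two estimating equations, while the dimension needed to elicit them through an identifiable report is unbounded. That proof also treats level sets as affine pieces of the minimized loss, and it needs neither smoothness nor definability. In both works, two stages with one parameter each compute the target, which is conditional elicitability in the sense of Emmer et al. (2015). Our bound holds for any number of stages and for every non-constant analytic function of the solution.

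## 6 Discussion

The failure of the summed objective is one case of a general fact: no regular choice of per-subject losses with a bounded number of parameters reproduces a conditional survival game. This cannot be seen in marginal models, where the game coincides with maximum likelihood.

The result has limits. It treats softmax regression on at least two generic features, and it does not cover games in which hidden layers are trained. The bounds in Proposition 3 leave the leading constant between $1$ and $2K-1$. We study the stationary point as a function of the data and make no claim about whether gradient play reaches it.

**Social Impact.** Our results show that game training is a distinct estimation method. They do not show that it is more accurate, and they give no reason to prefer it in clinical use without validation.

## A Proof of Proposition 1

We compute the Jacobian when all slopes vanish and then use analyticity.

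Condition on one feature value and drop it from the notation. Both losses satisfy $\lambda_1'(q)=-(1-q)\omega(q)$ and $\lambda_0'(q)=q\,\omega(q)$ for a positive function $\omega$. The derivative of the expected $\ell_F$ in $F(t)$ is $\omega(F(t))\,r_t$. The derivative of the expected $\ell_G$ in $G(t)$ is $\omega(G(t))\,r_t'$. Here
$$
\begin{aligned}
r_t&=F(t)\frac{P(U>t)}{\overline G(t)}-\overline F(t)\sum_{u\le t}\frac{P(U=u,\Delta=1)}{\overline G(u-1)},\\
r_t'&=G(t)\frac{P(U>t)}{\overline F(t)}-\overline G(t)\sum_{u\le t}\frac{P(U=u,\Delta=0)}{\overline F(u)}.
\end{aligned}
$$
Both vanish when the models are the true distributions. Neither involves model CDFs at times after $t$. So the Jacobian $B$ of $(r_t,r_t')_{t<K}$ with respect to $(F(t),G(t))_{t<K}$ is block triangular. At the truth, its diagonal blocks are
$$
\begin{pmatrix}1& F(t)\overline F(t)/\overline G(t)\\[2pt] G(t-1)\overline G(t)/\overline F(t)&1\end{pmatrix},
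$$
with determinant $1-F(t)G(t-1)>0$. Hence $B$ is invertible. Its submatrix $\partial r/\partial G$ is triangular with positive diagonal, so it is invertible too.

Now let all slopes of $\theta^\star$ be zero, so that $B$ is the same for every $x_j$. Since $r=r'=0$, the chain rule gives, up to the ordering of coordinates,
$$
M=(\Gamma^\top\Omega B\,\Gamma)\otimes\mathbb E\big[(1,X)(1,X)^\top\big].
$$
Here $\Omega$ is the positive diagonal matrix of values of $\omega$. The matrix $\Gamma$ is the Jacobian from logits to CDF values, which is invertible and block diagonal by player. The second factor is invertible because the features affinely span $\mathbb R^m$. So $M$ and $M_{FG}$ are invertible.

The product $\det M\cdot\det M_{FG}$, evaluated at $(\theta^\star,P_{\theta^\star})$, is analytic in $\theta^\star$. It is not identically zero, so it is nonzero almost everywhere. At any such $\theta^\star$, the implicit function theorem gives a locally unique analytic branch $\theta(P)$.

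We have $\xi(\theta';P_{\theta'})=0$ for every $\theta'$. Local uniqueness gives $\theta(P_{\theta'})=\theta'$ near $\theta^\star$, so $D\theta$ is onto at $P_{\theta^\star}$. All three conditions are open, so they hold on a small ball. ∎

## B The geometry of one minimization

A *patch* is a nonempty relatively open subset of an affine subspace of $\mathbb R^{\mathcal O}$, contained in $\mathcal U$. Its *direction space* is the parallel linear subspace.

In the tame case we use three standard facts about $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994; van den Dries, 1998):

- A definable family of nonempty sets has a definable selection.
- A definable map on a ball is analytic on some nonempty open subset.
- A dense definable subset of a ball has nonempty interior.

Part (a) of the next lemma is classical (Savage, 1971; Hartman and Nirenberg, 1959). Part (b) is the step that distinguishes a minimum from a saddle point.

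**Lemma 1.** *Take a regular one-stage pipeline with $k$ parameters on a patch with direction space $W$, and a subspace $Q\subseteq W$. On some nonempty open part of the patch there is a smooth field of subspaces $\mathcal N(P)\subseteq W$, of constant codimension at most $k$ in $W$, with the following properties at every $P$.*

*(a) On a neighborhood of $P$ in $P+\mathcal N(P)$, the field $\mathcal N$ is constant and one parameter value is a minimizer throughout.*

*(b) There is a smooth submanifold $\Sigma$ through $P$, with $T_P\Sigma+Q=W$, on which $Q\cap\mathcal N$ is constant.*

*Proof.* On some convex open part of the patch we can select minimizers $\eta(P)$ so that $\eta(P)$ and the loss vector $\Lambda(P)=L(\eta(P);\cdot)\in\mathbb R^{\mathcal O}$ are smooth. In the smooth case this is immediate. In the tame case it follows from the first two facts above.

The optimal value $V(P)=\langle\Lambda(P),P\rangle$ is smooth. It is concave because it is a minimum of linear functions. The function $\langle\Lambda(P),\cdot\rangle$ lies above $V$ and touches it at $P$, so $dV(P)=\Lambda(P)|_W$.

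Let $S_P$ be the Hessian of $V$, a negative semidefinite form on $W$. Define
$$
\mathcal N(P)=\ker S_P,\qquad \Phi(P)=dV(P)|_Q\in Q^*.
$$
Pass to a smaller convex open set on which $\eta$, $dV$ and $\Phi$ have constant rank. The map $dV$ is constant on the level sets of $\eta$, so $\ker D\eta\subseteq\mathcal N$. Hence $\mathcal N$ has codimension at most $k$.

(a) The level set of $dV$ through $P$ is a manifold with tangent spaces $\mathcal N$. It is also convex, being the set of maximizers of the concave function $V-\langle\Lambda(P),\cdot\rangle$. It is therefore open in $P+\mathcal N(P)$, and $\mathcal N$ is constant on it. On this set $V=\langle\Lambda(P),\cdot\rangle$, so $\eta(P)$ remains a minimizer.

(b) We have $D\Phi(P)v=S_P(v,\cdot)|_Q$. So the annihilator in $Q$ of $D\Phi(P)W$ is $Q\cap\mathcal N(P)$.

If $q\in Q$ annihilates the smaller space $D\Phi(P)Q$, then $S_P(q,q)=0$, and semidefiniteness gives $q\in\mathcal N(P)$. The two annihilators are thus equal. Hence $D\Phi(P)Q=D\Phi(P)W$, which means $\ker D\Phi(P)+Q=W$.

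By the constant rank theorem, $\Phi$ maps a neighborhood of $P$ onto a submanifold whose tangent space at $\Phi(P')$ is $D\Phi(P')W$. Let $\Sigma$ be the level set of $\Phi$ through $P$ in this neighborhood. Then $T_P\Sigma=\ker D\Phi(P)$. The space $D\Phi(P')W$ is the same for all $P'\in\Sigma$, and so is its annihilator $Q\cap\mathcal N(P')$. ∎

## C The span of first-bin gradients

For $w,w',\mu\in\mathbb R^p$ define
$$
f(w,w',\mu;x)=\frac{\mu\cdot\nabla R(w;x)}{\overline F_{w'}(1\mid x)}.
$$
Call $(w,w')$ *generic* if its $2(K-1)$ slope vectors are linearly independent over $\mathbb Q$. Generic pairs are dense in $\mathbb R^{2p}$. For $\nu,\nu'\in\mathbb Z^{K-1}$, let $\partial_{\nu,\nu'}f$ be the derivative of $f$ when the intercepts of $w$ and $w'$ move in the directions $\nu$ and $\nu'$.

### C.1 No shift of the intercepts leaves $f$ unchanged

**Lemma 2.** *If $(w,w')$ is generic, $\mu\ne0$ and $(\nu,\nu')\neq0$, then $x\mapsto\partial_{\nu,\nu'}f(w,w',\mu;x)$ is not identically zero.*

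*Proof.* Let $y_k$ and $y_k'$, for $k<K$, be the exponentials belonging to $w$ and $w'$. Functions $x^ae^{b\cdot x}$ with distinct pairs $(a,b)$ are linearly independent. By genericity, the coordinates of $x$ together with the $y_k$ and $y'_k$ are therefore algebraically independent. We treat them as indeterminates.

Write $f=\rho\kappa$, where
$$
\rho=D_\mu R,\qquad D_\mu=\sum_{k<K}\mu_k(x)\,y_k\frac{\partial}{\partial y_k},\qquad \kappa=1+\frac{y_1'}{y_2'+\dots+y_K'} .
$$
The $\mu_k(x)$ are affine functions of $x$, not all zero.

Put $Y_t=y_1+\dots+y_t$ and $A=\sum_{t<K}(Z-Y_t)^2$. For BS, $R=A/Z^2$. For BLL, $R=(K-1)\log Z-\sum_{t<K}\log Y_t$. Hence
$$
\text{BS:}\quad Z^3\rho=Z\,D_\mu A-2A\,D_\mu Z,\qquad\quad
\text{BLL:}\quad Z\rho=(K-1)D_\mu Z-Z\sum_{t<K}\frac{D_\mu Y_t}{Y_t}.
$$
The polynomial $Z=y_1+\dots+y_{K-1}+1$ is irreducible. It does not divide $A$, which is nonzero and free of $y_1$. It does not divide any nonzero polynomial that is homogeneous of degree one in $y_1,\dots,y_{K-1}$, such as $D_\mu Z$ or $Y_t$ for $t<K$. So $\rho$ has a pole along $Z$ of order exactly $e$, where $e=3$ for BS and $e=1$ for BLL.

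Let $D_\nu=\sum_{k<K}\nu_ky_k\,\partial/\partial y_k$, and define $D'_{\nu'}$ in the same way using $y'$. Then
$$
\partial_{\nu,\nu'}f=(D_\nu\rho)\,\kappa+\rho\,D'_{\nu'}\kappa .
$$
If $\nu\ne0$, then $Z$ does not divide $D_\nu Z$. The first term then has a pole of order $e+1$, while the second has order at most $e$. So the sum is nonzero.

If $\nu=0$, set $\nu_K'=0$. The sum equals
$$
\rho\,y_1'\,\frac{\sum_{k=2}^K(\nu_1'-\nu_k')\,y_k'}{(y_2'+\dots+y_K')^2},
$$
which is nonzero because $\nu'\ne0$. ∎

### C.2 Conditions on the features

We use two conditions on $(x_1,\dots,x_n)$.

- **(X1)** The $mn$ coordinates are algebraically independent over $\mathbb Q$.
- **(X2)** For all integer vectors $\nu,\nu'$ and all $(w,w',\mu)$, the function $\partial_{\nu,\nu'}f(w,w',\mu;\cdot)$ either vanishes identically or vanishes at no more than $3p$ of the $x_j$.

**Lemma 3.** *Almost every $(x_1,\dots,x_n)$ satisfies (X1) and (X2).*

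*Proof.* Condition (X1) fails on countably many hypersurfaces. For (X2) we use a dimension count in the manner of Sontag (2002). Fix $\nu,\nu'$ and $3p+1$ of the indices $j$. Write $g(z,x)=\partial_{\nu,\nu'}f(z;x)$, which is analytic on $\mathbb R^{3p}\times\mathbb R^m$.

Suppose that $g(z,\cdot)$ is not identically zero but vanishes at the chosen points. By analyticity, for each chosen $j$ some partial derivative $g_j$ of $g$ in $x$, possibly $g$ itself, satisfies
$$
g_j(z,x_j)=0,\qquad\nabla_xg_j(z,x_j)\ne0 .
$$
For a fixed choice of the $g_j$, these conditions define a manifold of codimension $3p+1$ in the space of $z$ and the chosen points. Its dimension is $(3p+1)m-1$, so its projection to the chosen points is a null set. There are countably many choices in all. ∎

### C.3 A moving slope forces a large span

We use the following case of Theorem 3 of Ax (1971).

> If $a_1,\dots,a_N\in s\,\mathbb R[[s]]$, with $N\ge 1$, are linearly independent over $\mathbb Q$, then $\mathbb R(a_1,\dots,a_N,e^{a_1},\dots,e^{a_N})$ has transcendence degree at least $N+1$ over $\mathbb R$.

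**Lemma 4.** *Assume (X1) and (X2). Let $(w(s),w'(s),\mu(s))$ be a smooth curve with $(w(0),w'(0))$ generic and $\mu(0)\ne0$. Put $f_j(s)=f(w(s),w'(s),\mu(s);x_j)$. Suppose that, for $s$ near $0$, the vectors $(f_1(s),\dots,f_n(s))$ lie in a fixed subspace of dimension less than $n-8p$. Then every slope of $w$ and of $w'$ has derivative zero at $s=0$.*

*Proof.* Suppose that some slope has nonzero derivative. We find $n-8p$ linearly independent functions among the $f_j$, which contradicts the hypothesis. Replace every function of $s$ by its Taylor series at $0$. This respects arithmetic and exponentials, and functions with linearly independent series are linearly independent.

The displacements $\beta_k(s)-\beta_k(0)$ and $\beta_k'(s)-\beta'_k(0)$ generate a free abelian group in $(s\,\mathbb R[[s]])^m$. Its rank $r$ satisfies $1\le r\le2(K-1)$. Choose a basis $b_1,\dots,b_r$ and write, with integer coefficients,
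$$
\beta_k(s)-\beta_k(0)=\sum_i\nu_{ki}\,b_i,\qquad \beta'_k(s)-\beta'_k(0)=\sum_i\nu'_{ki}\,b_i .
$$
Set $\tau_{ij}=\exp(b_i\cdot x_j)$. We discard indices $j$ in three steps.

*Step 1: independent exponents.* Choose a real-linear functional on the finite-dimensional span of the entries of the $b_i$ such that the resulting vectors $\bar b_1,\dots,\bar b_r\in\mathbb R^m$ are independent over $\mathbb Q$. This is possible because each rational relation excludes only a proper subspace of functionals.

The $rm\le2p$ entries of the $\bar b_i$ generate a field $\mathbb F$ of transcendence degree at most $2p$ over $\mathbb Q$. By (X1), we can discard at most $2p$ indices so that the coordinates of the remaining $x_j$ are algebraically independent over $\mathbb F$.

A rational relation $\sum_{i,j}c_{ij}\,b_i\cdot x_j=0$ over the remaining indices gives $\sum_j(\sum_ic_{ij}\bar b_i)\cdot x_j=0$. Each inner sum must vanish, and so every $c_{ij}=0$. The remaining series $b_i\cdot x_j$ are thus independent over $\mathbb Q$.

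*Step 2: independent exponentials.* Let $\mathbb L$ be the field generated over $\mathbb R$ by the entries of the $b_i$, the entries of $\mu(s)$, and the exponentials of the $2(K-1)$ intercept series. It has at most
$$
2(K-1)m+p+2(K-1)=3p
$$
generators, and it contains every $b_i\cdot x_j$. If $N$ of the $\tau_{ij}$ remain, Ax's theorem shows that they have transcendence degree at least $N-3p$ over $\mathbb L$. After discarding at most $3p$ more indices, the remaining $\tau_{ij}$ are algebraically independent over $\mathbb L$.

*Step 3: each $f_j$ depends on its own exponentials.* At the point $x_j$,
$$
y_k=e^{\alpha_k(s)}\,e^{\beta_k(0)\cdot x_j}\prod_i\tau_{ij}^{\nu_{ki}},
$$
and similarly for $y_k'$. So $f_j=\varphi_j(\tau_{1j},\dots,\tau_{rj})$ for a rational function $\varphi_j$. Its numerator and denominator have coefficients in $\mathbb L\cap\mathbb R[[s]]$, and the denominator is nonzero at $s=0$, $\tau=(1,\dots,1)$.

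Set $s=0$ in the coefficients and take $\tau=(e^\sigma,1,\dots,1)$. The result is $f$ at the base parameters, with the intercepts shifted by $\sigma(\nu,\nu')$, where $\nu=(\nu_{k1})_k$ and $\nu'=(\nu'_{k1})_k$. Hence
$$
\frac{\partial\varphi_j}{\partial\tau_1}\Big|_{s=0,\ \tau=(1,\dots,1)}=\partial_{\nu,\nu'}f\big(w(0),w'(0),\mu(0);x_j\big).
$$
We have $(\nu,\nu')\neq0$ because the displacements generate a group containing $b_1$. By Lemma 2 and (X2), the right side vanishes for at most $3p$ indices. Discard them.

At least $n-8p$ indices remain. Their $f_j$ are rational functions over $\mathbb L$ of disjoint sets of algebraically independent variables, and $\partial\varphi_j/\partial\tau_1\neq0$. Differentiating a linear relation $\sum_jc_jf_j=0$ with respect to $\tau_{1j}$ gives $c_j=0$. So these $f_j$ are linearly independent. ∎

## D Proof of Proposition 2

Assume (X1) and (X2). Call a patch with direction space $W$ *free* if $D\theta(P)W=\mathbb R^{2p}$ at each of its points. On a free patch, $\theta$ is an open map. We show that a stage cannot destroy freeness, and then use induction over the stages.

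### D.1 One stage

**Lemma 5.** *Take a free patch of codimension $c$ in $\mathbb R^{\mathcal O}$ and a regular one-stage pipeline on it with $k$ parameters, where $c+k<n-8p$. Then the patch contains a free patch of codimension at most $c+k$ on which one parameter value is a minimizer throughout.*

*Proof.* Let $W$ be the direction space. Let $Q_0\cong\mathbb R^n$ be the space of vectors supported on the outcomes $(x_j,1,0)$. Apply Lemma 1 with $Q=Q_0\cap W$. The spaces $\mathcal N(P)$ have codimension at most $c+k$ in $\mathbb R^{\mathcal O}$.

Shrink the open set so that $D\theta(P)$ restricted to $\mathcal N(P)$ has constant rank. If this rank is $2p$, Lemma 1(a) gives the required patch. Suppose, for a contradiction, that it is smaller. By (2), the spaces
$$
E(P)=\big\{\mu=(\mu_F,\mu_G)\in\mathbb R^{2p}:\ \mu\cdot\xi(\theta(P);v)=0\ \text{ for all }v\in\mathcal N(P)\big\}
$$
then have constant positive dimension. So each element of $E(P)$ extends to a smooth local section of $E$. Since $\theta$ is open, we can fix $P_0$ with $\theta(P_0)$ generic.

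*Step 1: some $\mu\in E(P_0)$ has $\mu_G\ne0$.* Take a nonzero $\mu\in E(P_0)$. If $\mu_G\ne0$ we are done, so assume that $\mu_F\neq0$. Extend $\mu$ to a section, fix $v\in\mathcal N(P_0)$, and put $P_s=P_0+sv$.

By Lemma 1(a), $\mathcal N(P_s)=\mathcal N(P_0)$ for small $s$. So the vectors
$$
o\mapsto\mu(P_s)\cdot\xi(\theta(P_s);o)
$$
lie in $\mathcal N(P_0)^\perp$, which has dimension at most $c+k$. By (3), their entries at the outcomes $(x_j,1,1)$ are $\mu_F(P_s)\cdot\nabla R(\theta_T(P_s);x_j)$.

Apply Lemma 4 with $w(s)=\theta_T(P_s)$ and with $w'$ held at $\theta_C(P_0)$. The denominator of $f$ then only rescales each coordinate by a constant. We conclude that the failure slopes have derivative zero along every $v\in\mathcal N(P_0)$.

Let $\mathbf e\in\mathbb R^{2p}$ be the unit vector of one coordinate of a failure slope. By (2), $\tilde\mu=M(P_0)^{-\top}\mathbf e$ lies in $E(P_0)$. If $\tilde\mu_G=0$, the $\theta_C$ components of $M^\top\tilde\mu=\mathbf e$ read $M_{FG}^\top\tilde\mu_F=0$. This forces $\tilde\mu=0$, which is impossible. So $\tilde\mu_G\neq0$.

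*Step 2: no slope moves along $\Sigma$.* Let $\mu(P)$ now be a section of $E$ with $\mu_G(P_0)\ne0$. Let $\Sigma$ be the manifold through $P_0$ from Lemma 1(b). For $P\in\Sigma$, equation (3) and the definition of $E$ show that the vector
$$
\left(\frac{\mu_G(P)\cdot\nabla R(\theta_C(P);x_j)}{\overline F_{\theta_T(P)}(1\mid x_j)}\right)_{j=1}^n
$$
is orthogonal to $Q_0\cap\mathcal N(P)=Q\cap\mathcal N(P)$. This subspace is the same at all points of $\Sigma$, and its codimension in $Q_0$ is at most $c+k$. So the displayed vectors lie in a fixed subspace of dimension less than $n-8p$.

Apply Lemma 4 along any smooth curve in $\Sigma$ through $P_0$, with $w=\theta_C$ and $w'=\theta_T$. All slopes of both models have derivative zero. Only the intercepts remain, so
$$
\dim D\theta(P_0)\,T_{P_0}\Sigma\le2(K-1).
$$

*Step 3: counting directions.* For $v\in Q$, equation (3) gives $\xi_F(\theta;v)=0$. By (2), $D\theta(P_0)Q\subseteq M^{-1}(\{0\}\times\mathbb R^p)$, which has dimension $p$. Since $T_{P_0}\Sigma+Q=W$,
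$$
\dim D\theta(P_0)W\le p+2(K-1)<2p .
$$
The last inequality holds because $p=(K-1)(m+1)$ and $m\ge2$. This contradicts freeness. ∎

### D.2 Induction over stages

The ball $\mathcal U$ is a free patch of codimension $0$. Suppose we have a free patch of codimension at most $d_1+\dots+d_{i-1}$ on which fixed values $\eta_1,\dots,\eta_{i-1}$ form a partial run at every point.

With these values fixed, stage $i$ is a regular one-stage pipeline on the patch. In the smooth case, its unique minimizer is the restriction of the smooth map $\eta_i(P)$. In the tame case, fixing arguments preserves definability.

Since $d_1+\dots+d_i\le d<n-8p$, Lemma 5 gives a value $\eta_i$ and a free patch of codimension at most $d_1+\dots+d_i$ on which $\eta_1,\dots,\eta_i$ is a partial run. After the last stage we have a free patch $\mathcal V$ and a single $\eta$ that is a run at all of its points. The image $\theta(\mathcal V)$ is open because $\mathcal V$ is free. ∎

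## E Proof of Proposition 3

**Lower bound.** Suppose a regular pipeline of size $d<n-8p$ computes $\psi(\theta(P))$ with read-out $h$. By Proposition 2, $\psi$ equals the constant $h(\eta)$ on the open set $\theta(\mathcal V)$. An analytic function on $\mathbb R^{2p}$ with this property is constant, which is a contradiction.

**Finite datasets.** Suppose the pipeline is correct at all rational $P\in\mathcal U$. In the smooth case with continuous $h$, it is correct on all of $\mathcal U$ by continuity.

In the tame case, $\theta(P)$ is analytic by the implicit function theorem, so $\psi\circ\theta$ is definable on a closed box inside $\mathcal U$. The set of $P$ in the box at which every run gives the right answer is definable and dense. It therefore contains a ball, and the lower bound applies on that ball.

**Upper bound.** Use one stage with $\eta\in\mathbb R^{\mathcal O}$ and loss $\|\eta-\mathbf e_o\|^2$, where $\mathbf e_o$ is the indicator vector of the outcome $o$. Its minimizer is $P$ normalized to total weight one. By (2), $D\theta(P)P=0$, so $\theta$ is constant along rays in the ball $\mathcal U$. The minimizer therefore determines $\theta(P)$. This pipeline has size $(2K-1)n$. ∎
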